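# Day-to-day congestion pricing for large populations from one small Markov decision process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Day-to-day congestion pricing with elastic Poisson demand is an average cost Markov decision process (MDP). Its state space grows with the number of travelers, and its action space grows exponentially with the number of routes. We show that it is enough to solve this MDP once, for a small population. The network is arbitrary, and demand and capacities are proportional to a population size $N$. Mean demand is positive and bounded, costs are locally Lipschitz with polynomial growth, and every link carries a toll chosen from an interval. From a solution for population $n$ we build one look-up table that works for every $N\ge n$. Its average cost exceeds the optimum by $O(\sqrt{\log n/n})$, and its tolls exceed the toll bounds by at most the same order. No stability or contraction condition is imposed. For series-parallel networks with one origin-destination pair and Lipschitz data of a standard form, accuracy $\varepsilon$ is reached in time that is independent of $N$ and polynomial in $1/\varepsilon$, the number of links and the numerical bounds on the data. Examples show that, in comparing optimal costs across populations, the rate is sharp and the toll margin is necessary. They also show that the normal approximation to the demand can overstate the optimal cost by an arbitrarily large factor.

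## 1 Introduction

Congestion pricing changes how many people travel and which routes they take. When travelers react to the conditions of earlier days, a toll also has delayed effects, and pricing becomes a control problem. Sandholm (2002) studied price schemes under continuous-time adjustment. Rambha and Boyles (2016) formulated day-to-day pricing with fixed demand as a Markov decision process (MDP). Gehlot, Honnappa and Ukkusuri (2018) added uncertain and elastic demand. In their model, traffic is in user equilibrium within each day, and the next day's demand is Poisson with a mean that depends on the current day's tolled travel times.

Gehlot et al. identified two obstacles to solving this MDP. The first is the number of states. They proposed replacing the Poisson law by a normal law and aggregating the states, and tested this on a problem with sixteen states. The second is the number of routes, which they left for future work. No error bound was given, so it remained open whether reliable tolls can be computed for a population of realistic size.

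The difficulty is that the traffic may have several long-lived regimes, such as steady demand and an alternation of crowded and empty days. With population size $N$, a change of regime can take $e^{cN}$ days. The long-run average cost then depends on ratios of exponentially small probabilities, and an approximation that is accurate on a typical day can select the wrong regime.

The approximation results we know do not cover this situation.

- Large-population limits of traffic processes (Davis and Nihan, 1993) and of MDPs (Gast, Gaujal and Le Boudec, 2012) hold over finite horizons or under stability conditions.
- Average cost bounds for finite approximations of MDPs depend on ergodicity constants (Saldi, Yüksel and Linder, 2017), which can be exponentially large here.
- Average cost mean-field control was studied by Bäuerle (2023) and by Bayraktar and Kara (2024). The latter work is the closest to ours. It compares finite and infinite populations, under a bound on the Lipschitz constant of the dynamics.
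- Freidlin and Wentzell (2012) describe the selection among regimes without control. Arapostathis, Biswas and Borkar (2018) treat controlled diffusions with finitely many hyperbolic equilibria and unbounded controls with quadratic cost.

We keep the Poisson law and shrink the population, as is done heuristically in traffic simulation (Ben-Dor, Ben-Elia and Benenson, 2021). The solution of the small problem is then used in a particular way. The observed demand is rounded to the nearby state of the small problem that has the *lowest differential cost*. Tolls are set so that travelers see exactly the link prices of that state. We call this rule priority rounding.

The contributions of this paper are the following. Throughout, every link has a toll interval, demand and capacities scale together, and the regularity conditions of Assumption 1 hold.

- Priority rounding turns a solution for population $n$ into a single policy that is near-optimal for all populations $N\ge n$, on any network. The loss in cost and the excess over the toll bounds are $O(\sqrt{\log n/n})$ (Theorem 1). For almost every width of the toll intervals, no excess is needed (Corollary 1).
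- For series-parallel networks with one origin-destination (OD) pair, and demand and cost functions as in Assumption 2, we give an approximation scheme with the same kind of toll margin. Its running time is polynomial in the number of links, the numerical bounds on the data and $1/\varepsilon$, and does not depend on $N$ (Theorem 2).
- The comparison of optimal costs in Theorem 1 has the best possible rate and fails without the toll margin. In the model of Gehlot et al., the normal approximation can be wrong by an arbitrarily large factor (Propositions 2–4).

Several ingredients are borrowed. Allowing a slightly larger toll range is resource augmentation in the sense of Kalyanasundaram and Pruhs (2000). Taking the action of the best nearby state resembles the extremal shift of Krasovskii and Subbotin (1988). Lemma 4 is a concentration estimate in the spirit of the blowing-up lemma (Ahlswede, Gács and Körner, 1976); Khudiakova, Maas and Pedrotti (2024) prove related transport bounds. Static tolls on parallel and series-parallel networks were studied algorithmically by Bonifaci, Salek and Schäfer (2011) and by Basu, Lianeas and Nikolova (2015). The main new step is Lemma 5, which carries a solution of Bellman's inequality from one population to another while preserving the order of the states.

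Section 2 states the problem, and Section 3 proves the main results. Section 4 gives the examples, and Section 5 concludes. Two supporting proofs are in the appendices.

## 2 Problem Statement

Consider a network with link set $E$ and $d$ OD pairs, each with a finite nonempty set of routes. We write $|\cdot|$ for the Euclidean norm.

### 2.1 State space

Let $N$ be the population size. The state on day $k$ is the vector $x_k\in(\mathbb Z_+/N)^d$ of OD demands divided by $N$. Link flows are measured in the same unit. Link $e$ has a continuous, strictly increasing travel time function $c_e\ge0$ that does not depend on $N$. Thus capacities grow in proportion to the population.

### 2.2 Action space

After observing $x_k$, the agency chooses link tolls $u_k$ from
$$U_\tau=\prod_{e\in E}[\alpha_e-\tau,\ \beta_e+\tau],\qquad 0\le\tau\le1,$$
where $\alpha_e\le\beta_e$. The parameter $\tau$ lets us compare slightly different toll bounds, and its upper limit only fixes a unit. Gehlot et al. use a finite menu of tolls. Our policies need intervals, and they are compared with all policies on those intervals.

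### 2.3 Transition probabilities

Given a demand $x\in\mathbb R_+^d$ and tolls $u$, traffic is in Wardrop equilibrium. The equilibrium link flow $v(x,u)$ is unique (Sheffi, 1985). The *link prices* are
$$\ell_e(x,u)=c_e(v_e(x,u))+u_e .$$
A Borel demand function $D$ determines the next mean demand $\Lambda(x,u)=D(\ell(x,u))$. Given the past, the coordinates of $Nx_{k+1}$ are independent Poisson variables with means $N\Lambda_i(x_k,u_k)$. The function $D$ need not be monotone or continuous.

### 2.4 Costs

The cost of a day is $g(x,u)=G(x,u,v(x,u),\ell(x,u))$ for a Borel function $G$. It may include travel time, toll payments and the benefit of travel.

**Assumption 1.** There is $\bar m\ge1$ with $0<D_i\le\bar m$ for all $i$. Put $L=(d+2)\bar m$ and $K=[0,L]^d$. There are an exponent $a$ and a number $M\ge\max_e\{\bar m,|E|,|\alpha_e|,|\beta_e|\}$ such that:

1. Each $c_e$ is $M$-Lipschitz and at most $M$ on $[0,dL]$.
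2. On $K\times U_1$ we have $\Lambda_i\ge1/M$ and $|g|\le M$. On $\mathbb R_+^d\times U_1$ we have $|g(x,u)|\le M(1+|x|)^a$.
3. For each fixed $\ell$, the function $G$ is $M$-Lipschitz in $(x,u,v)$ on $K\times U_1\times[0,dL]^E$.

The letters $C$, $C_0$, $C_1$, $C_2$, $\kappa$ and $n_0$ denote constants bounded by a polynomial in $M$, where the polynomial depends only on $d$ and $a$. The value of $C$ may change from line to line.

### 2.5 Objective

A policy $\mu$ may depend on the whole history. Its average cost is
$$J_N(\mu)=\limsup_{k\to\infty}\frac1k\,\mathbb E\sum_{j<k}g(x_j,u_j).$$
Let $\lambda_N^*(\tau)$ be the infimum of $J_N(\mu)$ over policies with tolls in $U_\tau$. For definiteness $x_0=0$, but all bounds below hold for every initial state.

### 2.6 Total system travel time

The model of Gehlot et al. has $d=1$, parallel routes and positive tolls. Let $w(x,u)$ be the least route price. Their total system travel time is
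$$TSTT(x,u)=\sum_e\ell_e(x,u)=\sum_e\max\{w(x,u),\,c_e(0)+u_e\}.\tag{1}$$
Their mean demand is $\Lambda=\theta/TSTT$, where their constant is written here as $N\theta$.

Their daily cost is the conditional expectation of $TSTT(x_{k+1},u_k)$. By Lemma 7 in Appendix B, $TSTT$ is Lipschitz on $K\times U_1$. For travel times of polynomial growth, their cost therefore differs by at most $C/\sqrt N$ from $g(x,u)=TSTT(\Lambda(x,u),u)$. This difference is absorbed by our error bounds. Assumption 1 holds for this $g$, both for piecewise linear travel times and for Bureau of Public Roads functions with exponent at least one.

## 3 Solution methodology

### 3.1 Bellman's equation and priority rounding

The *truncated problem* has the finite state space $S_N=K\cap(\mathbb Z/N)^d$. Its transition law $P_N(\cdot\mid m)$ is the scaled Poisson law with mean $m=\Lambda(x,u)$, conditioned on $K$. The following lemma is proved in Appendix A.

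**Lemma 1.** *Let a nonempty set $U(x)\subseteq U_1$ of allowed tolls be given for each state. There are a number $\lambda$ with $|\lambda|\le M$ and a function $h$ such that*
$$\lambda+h(x)=\inf_{u\in U(x)}\Big[g(x,u)+\sum_{y\in S_N}P_N(y\mid\Lambda(x,u))\,h(y)\Big],\qquad x\in S_N.\tag{2}$$
*The number $\lambda$ is the optimal average cost of the truncated problem. It differs from that of the untruncated problem by at most $Ce^{-N/4}$.*

When each $U(x)$ is a single point, the lemma evaluates a stationary policy, and $h$ is its *differential cost*.

The next lemma is the only property of traffic equilibrium used in Theorem 1. It says that a small change of tolls can hide a small change of demand from the travelers.

**Lemma 2.** *Let $x,x'\in K$, and let $u$ be any toll vector. There is a toll vector $u'$ with*
$$\ell(x',u')=\ell(x,u),\qquad \max_e|u'_e-u_e|\le\kappa|x-x'|.$$
*In particular $\Lambda(x',u')=\Lambda(x,u)$. If $u,u'\in U_1$, then also $|g(x',u')-g(x,u)|\le\kappa|x-x'|$.*

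*Proof.* Take equilibrium route flows for $(x,u)$. If $x_i>0$, multiply the route flows of pair $i$ by $x_i'/x_i$. If $x_i=0$, put the demand $x_i'$ on a cheapest route. The resulting link flow $v'$ satisfies $|v'_e-v_e(x,u)|\le\sqrt d\,|x-x'|$.

Set $u'_e=\ell_e(x,u)-c_e(v'_e)$. The link prices are unchanged, and only cheapest routes carry flow. Hence $v'=v(x',u')$. The bounds follow from Assumption 1. ∎

**Definition 1.** Let $\mu$ be a stationary policy of the truncated problem with population $n$, and let $h$ be its differential cost. Its *priority rounding* $\mu^+$ with radius $r\ge\sqrt d/n$ acts as follows at a demand $x\in K$.

1. Among the points $y\in S_n$ with $|y-x|\le r$, select one with the smallest $h(y)$. Ties are broken by a fixed order.
2. Charge the tolls of Lemma 2 that reproduce the link prices $\ell(y,\mu(y))$ at demand $x$.

Outside $K$, it charges a fixed toll vector in $U_0$.

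The policy $\mu^+$ is stored in a table with $|S_n|$ entries, and it does not involve $N$. We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold. There are constants $C,n_0$ and radii $r_n$ such that the following hold for $n\ge n_0$, with $\eta_n=C\sqrt{\log n/n}$, whenever $0\le\tau\le1-\eta_n$.*

*(a) Let $\mu$ be a stationary policy of the truncated problem with population $n$, with tolls in $U_\tau$ and average cost $\lambda$. Its priority rounding with radius $r_n$ has tolls in $U_{\tau+\eta_n}$, and*
$$J_N(\mu^+)\le\lambda+\eta_n\qquad\text{for every }N\ge n.$$

*(b) For all $N_1,N_2\ge n$,*
$$\lambda^*_{N_2}(\tau+\eta_n)\le\lambda^*_{N_1}(\tau)+\eta_n .$$

*(c) Suppose $\tau+2\eta_n\le1$. Let the stationary policy $\mu$ be optimal within $1/n$ for the truncated problem with population $n$ and tolls in $U_{\tau+\eta_n}$. Then $\mu^+$ has tolls in $U_{\tau+2\eta_n}$, and*
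$$J_N(\mu^+)\le\lambda_N^*(\tau)+3\eta_n\qquad\text{for every }N\ge n.$$

The proof occupies Sections 3.2–3.4.

### 3.2 Comparing the demand of two populations

For $m\in[1/M,\bar m]^d$ and $y\in K$, let
$$I(y\mid m)=\sum_i\Big(y_i\log\frac{y_i}{m_i}-y_i+m_i\Big).$$
For $B\subseteq K$, write $I(B)=\inf_{y\in B}I(y\mid m)$. Let $B^t$ be the set of points of $K$ within distance $t$ of some point of $B$.

The function $I(\cdot\mid m)$ has its minimum $0$ at $m$, and its Hessian is at least $1/L$ times the identity. Hence
$$I(y\mid m)\ge\frac{|y-m|^2}{2L},\qquad I(B^t)\le\Big(I(B)-\frac{t^2}{2L}\Big)^+ .\tag{3}$$
For the second bound, move a point of $B$ a distance $t$ towards $m$, stopping if it reaches $m$.

**Definition 2.** A finitely supported probability measure $Q$ on $K$ is an *$(N,\delta)$-law around $m$* if, for every $B\subseteq K$,
$$Q(B)\le e^{-N(I(B)-\delta)},\qquad Q(B^\delta)\ge e^{-N(I(B)+\delta)}.\tag{4}$$

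**Lemma 3.** *Let $\delta=C_0\log n/n$ with $C_0$ large enough, and let $N\ge n\ge n_0$. If $m,m'\in[1/M,\bar m]^d$ and $|m-m'|\le1/n$, then $P_N(\cdot\mid m')$ is an $(N,\delta)$-law around $m$.*

*Proof.* Before conditioning, a point $y\in S_N$ has probability
$$e^{-NI(y\mid m')}\prod_i\frac{k_i^{k_i}e^{-k_i}}{k_i!},\qquad k_i=Ny_i .$$
By Stirling's bounds, each factor of the product lies in $[1/(e\sqrt{NL}),1]$. Conditioning on $K$ multiplies the probability by a number in $[1,2]$, and $|S_N|\le(NL+1)^d$.

Replacing $m'$ by $m$ changes $I$ by at most $C/n$. Replacing any $y\in K$ by $\lfloor Ny\rfloor/N$ moves it by at most $\sqrt d/N$ and changes $I$ by at most $C\log N/N$. Since $\log N/N\le\log n/n$, both bounds in (4) follow. ∎

From now on, put
$$t=\sqrt{12L\delta},\qquad r=2t+\delta,\qquad z=e^{N_1\delta},\qquad s=N_2/N_1 .$$
The next lemma says that enlarging a set by $r$ more than compensates for the error made in changing the population from $N_1$ to $N_2$.

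**Lemma 4.** *Let $Q$ be an $(N_1,\delta)$-law and $Q'$ an $(N_2,\delta)$-law around the same $m$. Let $B\subseteq K$.*

*(i) If $Q(B)<z^{-5}$, then $Q'(B^r)\ge(z^4Q(B))^s$.*

*(ii) If $Q(B)\ge z^{-5}$, then $Q'(K\setminus B^r)\le(z^{-4}Q(K\setminus B))^s$.*

*Proof.* Note that $t^2/(2L)=6\delta$.

(i) We may assume $Q(B)>0$. Write $Q(B)=e^{-N_1b}$, so that $b>5\delta$. By (4), $I(B)\le b+\delta$. By (3), $I(B^t)\le b-5\delta$. Applying (4) to $B^t$ gives $Q'(B^r)\ge e^{-N_2(b-4\delta)}$, which is the claim.

(ii) By (4), $I(B)\le6\delta$, so the distance from $m$ to $B$ is at most $t$. Let $F=K\setminus B^r$, which we may assume nonempty. Its distance from $m$ is at least $r-t\ge t$. Hence (3) gives $I(F)\ge6\delta$ and $I(F^t)\le I(F)-6\delta$.

The set $F^{t+\delta}$ is disjoint from $B$. Therefore
$$Q(K\setminus B)\ge e^{-N_1(I(F)-5\delta)},\qquad Q'(F)\le e^{-N_2(I(F)-\delta)} .$$
Combining these two bounds proves the claim. ∎

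### 3.3 Changing the population in Bellman's inequality

**Lemma 5.** *Let $K_1,\dots,K_q$ be disjoint subsets of $K$ with $\bigcup_jK_j^r=K$. For each $i$, let $Q_i$ be an $(N_1,\delta)$-law around $m_i$, supported on $\bigcup_jK_j$. Suppose that $h_1\le\dots\le h_q$ and*
$$g_i+\sum_jQ_i(K_j)h_j\le\lambda+h_i,\qquad |g_i-\lambda|\le\Gamma,\qquad i=1,\dots,q,\tag{5}$$
*where $\Gamma\ge1$. Suppose also that $\min\{z,z^s\}\ge Z\ge4q\Gamma$. Define $j(y)=\min\{j:y\in K_j^r\}$.*

*Then there are numbers $h_1'\le\dots\le h_q'$ such that, for every $i$ and every $(N_2,\delta)$-law $Q'$ around $m_i$,*
$$g_i+\sum_yQ'(y)\,h'_{j(y)}\le\lambda+h_i'+\frac{2q+\Gamma}{Z}.\tag{6}$$

*Proof.* Let $\Delta_k=h_{k+1}-h_k$ for $1\le k<q$. Define $h'$ by $h'_1=0$ and $h'_{k+1}-h'_k=\Delta'_k$, where
$$\Delta_k'=\begin{cases}\min\{\Delta_k,\Gamma\},&\Delta_k<z,\\ \Delta_k^{\,s},&\Delta_k\ge z.\end{cases}$$
In both cases $\Delta'_k\ge\min\{\Delta_k,\Gamma\}$, because $z^s\ge\Gamma$.

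Fix $i$ and $Q'$. Let $B_k=K_1\cup\dots\cup K_k$, so that $\{y:j(y)\le k\}=B_k^r$. Define the probabilities of crossing the $k$th gap by
$$\pi_k=Q_i(B_k),\quad\pi_k'=Q'(B_k^r)\qquad(k<i),$$
$$\pi_k=Q_i(K\setminus B_k),\quad\pi_k'=Q'(K\setminus B_k^r)\qquad(k\ge i).$$
Put $\Sigma_-=\sum_{k<i}\Delta_k\pi_k$ and $\Sigma_+=\sum_{k\ge i}\Delta_k\pi_k$. Define $\Sigma'_\pm$ in the same way from $\Delta'_k\pi'_k$. After summation by parts, (5) reads
$$g_i-\lambda+\Sigma_+\le\Sigma_- ,\tag{7}$$
and (6) is the statement that $g_i-\lambda+\Sigma_+'-\Sigma_-'\le(2q+\Gamma)/Z$.

Call an index $k$ *near* if $Q_i(B_k)\ge z^{-5}$, and *far* otherwise. Every index above a near index is near. This definition and Lemma 4 give the following bounds.

| | $k$ near | $k$ far |
|---|---|---|
| $k<i$ | $\pi'_k\ge1-1/Z$ | $\pi'_k\ge(z^4\pi_k)^s$ |
| $k\ge i$ | $\pi'_k\le(z^{-4}\pi_k)^s$ | $\pi_k\ge1-z^{-5}$ |

Let $\Omega$ be the largest of the following numbers: $1$; the numbers $z\Delta_k\pi_k$ for far $k<i$; and the numbers $\Delta_k/z$ for near $k<i$. Each term of $\Sigma_-$ is at most $z\Omega$. Hence, by (7),
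$$\Sigma_+\le\Gamma+\Sigma_-\le qz\Omega\le z^2\Omega/2 .$$
For near $k\ge i$, the two cases in the definition of $\Delta'_k$ give
$$\Delta'_k\pi'_k\le\max\{\Gamma z^{-4s},\,(z^{-4}\Sigma_+)^s\}\le\Omega^s/Z.\tag{8}$$
For far $k\ge i$ we have $\Delta_k\le2\Sigma_+\le z^2\Omega$, so
$$\Delta'_k\pi'_k\le\max\{\Gamma,\,(z^2\Omega)^s\}=(z^2\Omega)^s.\tag{9}$$
We now distinguish three cases.

*Case 1: $\Omega=z\Delta_k\pi_k$ for a far $k<i$.* Since $\pi_k<z^{-5}$, we have $\Delta_k\ge z$. Therefore
$$\Sigma'_-\ge(z^4\Delta_k\pi_k)^s=(z^3\Omega)^s\ge q\,(z^2\Omega)^s .$$
By (8) and (9), the right side is at least $\Gamma+\Sigma'_+$. This proves (6).

*Case 2: $\Omega=\Delta_k/z$ for a near $k<i$.* Again $\Delta_k\ge z$, so $\Sigma'_-\ge(z\Omega)^s/2\ge2\Gamma\Omega^s$. All indices from $i$ on are near. Thus (8) gives $\Gamma+\Sigma'_+\le\Gamma+q\Omega^s/Z\le2\Gamma\Omega^s$. This proves (6).

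*Case 3: $\Omega=1$.* The far terms of $\Sigma_-$ add up to at most $q/Z$. By (8), each near term of $\Sigma'_+$ is at most $1/Z$.

Suppose first that some $k<i$ is near. Then all indices from $i$ on are near, and $\Sigma'_+\le q/Z$. Let $Y$ be the minimum of $\Gamma$ and the sum of $\Delta_k$ over near $k<i$. By (7) and $g_i-\lambda\le\Gamma$, we have $g_i-\lambda\le Y+q/Z$. Also $\Sigma'_-\ge(1-1/Z)Y\ge Y-\Gamma/Z$. These three bounds give (6).

Suppose now that every $k<i$ is far. Then $\Sigma_-\le q/Z$ and $\Sigma_+\le2\Gamma$. The gaps $\Delta_k$ with far $k\ge i$ add up to at most
$$\Sigma_+/(1-z^{-5})\le\Sigma_++1/Z<z .$$
Hence $\Delta'_k\le\Delta_k$ for these indices, and $\Sigma'_+\le\Sigma_++q/Z$. By (7), $g_i-\lambda+\Sigma'_+\le2q/Z$, which gives (6). ∎

The numbers $h'_j$ depend on $N_2$ and may be exponentially large. They appear only in the proof. The map $j(\cdot)$, which defines the policy, does not depend on $N_2$.

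### 3.4 Proof of the main result

Take $\delta=C_0\log n/n$ as in Lemma 3, with $C_0\ge2d+2$, and let $r_n=r$. Choose the constant in $\eta_n$ so that $\eta_n\ge2\kappa r_n+4/n$. The following proposition allows small errors in the means, which we need in Section 3.5.

**Proposition 1.** *Let $N_1\ge n\ge n_0$ and $0\le\tau\le1-\eta_n$. Let $\mu:S_{N_1}\to U_\tau$, and let $\tilde m(y)\in[1/M,\bar m]^d$ be within $1/n$ of $\Lambda(y,\mu(y))$. Suppose that $|\lambda|\le M+1$ and*
$$g(y,\mu(y))+\sum_{y'}P_{N_1}(y'\mid\tilde m(y))\,h(y')\le\lambda+h(y),\qquad y\in S_{N_1}.\tag{10}$$
*Then there is one stationary policy $\mu^+$, with tolls in $U_{\tau+\eta_n}$, such that*
$$J_{N_2}(\mu^+)\le\lambda+2\kappa r_n+2/n\qquad\text{for every }N_2\ge n.$$
*If $N_1=n$, it is the policy of Definition 1 with priorities $h$.*

*Proof.* Group the points $y\in S_{N_1}$ by the value of $\lfloor ny\rfloor$. This gives $q\le(nL+1)^d$ groups $K_j$, each of diameter at most $\sqrt d/n\le r$. Every point of $K$ is within distance $r$ of some group.

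Let $y_j$ minimize $h$ on $K_j$, and number the groups so that $h_j=h(y_j)$ is nondecreasing. Put
$$g_j=g(y_j,\mu(y_j)),\qquad m_j=\Lambda(y_j,\mu(y_j)),\qquad Q_j=P_{N_1}(\cdot\mid\tilde m(y_j)).$$
Replacing $h$ by its minimum on each group can only decrease the left side of (10). Hence (5) holds with $\Gamma=2M+1$. For $n\ge n_0$, the number $Z=e^{n\delta}=n^{C_0}$ is at least $4q\Gamma n$. By Lemma 3, we may apply Lemma 5, and the error in (6) is at most $1/n$.

At $x\in K$, let $\mu^+$ reproduce the link prices $\ell(y_j,\mu(y_j))$, where $j=j(x)$. Outside $K$, let it charge a fixed toll in $U_0$. Since $|x-y_j|\le2r$, Lemma 2 gives
$$\mu^+(x)\in U_{\tau+\eta_n},\qquad\Lambda(x,\mu^+(x))=m_j,\qquad g(x,\mu^+(x))\le g_j+2\kappa r .$$
Put $H(x)=h'_{j(x)}$. Applying (6) with $Q'=P_{N_2}(\cdot\mid m_j)$ gives, for all $x\in S_{N_2}$,
$$g(x,\mu^+(x))+\sum_yP_{N_2}\big(y\mid\Lambda(x,\mu^+(x))\big)H(y)\le\lambda+2\kappa r+\frac1n+H(x).$$
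Summing along a trajectory bounds the truncated average cost of $\mu^+$ by $\lambda+2\kappa r+1/n$. By Lemma 1, removing the truncation adds at most $1/n$.

If $N_1=n$, the groups are single points, and this is the policy of Definition 1. ∎

*Proof of Theorem 1.* Part (a) is Proposition 1 with $N_1=n$.

For (b), solve (2) for population $N_1$ and toll set $U_\tau$. Choose tolls that attain each infimum within $1/n$. By Lemma 1, (10) then holds with exact means and some $\lambda\le\lambda^*_{N_1}(\tau)+2/n$. Proposition 1 gives (b).

For (c), Lemma 1 and part (b) bound the truncated average cost of $\mu$ by
$$\lambda_n^*(\tau+\eta_n)+2/n\le\lambda_N^*(\tau)+2\eta_n .$$
Now apply (a). ∎

For typical toll bounds, the margin can be removed.

**Corollary 1.** *Let Assumption 1 hold. For all but countably many $\tau\in(0,1)$, the costs $\lambda^*_N(\tau)$ converge to a limit $\lambda_\infty(\tau)$. For almost every $\tau\in(0,1)$, there is a finite number $A_\tau$ such that, for all large $n$:*

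1. *$|\lambda_N^*(\tau)-\lambda_\infty(\tau)|\le A_\tau\eta_n$ for every $N\ge n$.*
2. *A priority rounding from population $n$, with tolls in $U_\tau$ itself, costs at most $\lambda_N^*(\tau)+A_\tau\eta_n$ for every $N\ge n$.*

*Proof.* The function $\lambda_\infty=\liminf_N\lambda_N^*$ is bounded and nonincreasing. By Theorem 1(b), for $N\ge n$,
$$\lambda_\infty(\tau+\eta_n)-\eta_n\le\lambda_N^*(\tau)\le\lambda_\infty(\tau-\eta_n)+\eta_n .$$
This gives convergence wherever $\lambda_\infty$ is continuous, and the first claim wherever it is differentiable.

For the second claim, apply Theorem 1(c) with $\tau-2\eta_n$ in place of $\tau$. The resulting policy has tolls in $U_\tau$ and costs at most $\lambda_\infty(\tau-3\eta_n)+4\eta_n$. Differentiability at $\tau$ finishes the proof. ∎

### 3.5 Solution algorithm

Theorem 1 removes the dependence on the population. We now remove the exponential dependence on the number of routes. A network is *series-parallel* if it is built from single directed links by series and parallel composition.

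**Assumption 2.** The network is series-parallel, has one OD pair, and has all paths as routes. Let $T$ be the least route price $w$ or, for parallel routes, the function $TSTT$ in (1). The demand and cost have the form
$$\Lambda(x,u)=D_0(T(x,u)),\qquad g(x,u)=\sum_eG_e(v_e(x,u),u_e)+G_0\big(T(x,u),\,T(\Lambda(x,u),u)\big).$$
The functions $D_0,G_0,G_e$ are $M$-Lipschitz on the relevant ranges. They and the $c_e$ can be evaluated to accuracy $\gamma$ in time polynomial in $M$ and $1/\gamma$.

This covers the model of Section 2.6. It also covers the usual total travel time $\sum_ev_ec_e(v_e)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$ and $0\le\tau\le1-\varepsilon$. In time polynomial in $M$ and $1/\varepsilon$, one can compute an integer $n\le C\varepsilon^{-2}\log(2/\varepsilon)$ and a table policy $\mu^+$ with tolls in $U_{\tau+\varepsilon}$ such that*
$$J_N(\mu^+)\le\lambda_N^*(\tau)+\varepsilon\qquad\text{for every }N\ge n.$$

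The algorithm uses short lists of actions, which are constructed in Appendix B.

**Lemma 6.** *Let Assumptions 1 and 2 hold. Let $x\in S_n$, let $1/(n\gamma)$ be a positive integer, and let $0\le\tau'\le1-C\gamma$. In time polynomial in $M$ and $1/\gamma$, one can compute a list $\mathcal A(x)\subseteq U_{\tau'+C\gamma}$ such that every $u\in U_{\tau'}$ has some $u'\in\mathcal A(x)$ with*
$$|\Lambda(x,u')-\Lambda(x,u)|\le C\gamma,\qquad g(x,u')\le g(x,u)+C\gamma .$$
*Each entry is given by its equilibrium flows and link prices, together with its mean and cost to accuracy $C\gamma$.*

The algorithm has four steps.

1. (Population) Take the least $n\ge n_0$ with $3\eta_n\le\varepsilon$. Put $\gamma=1/(C_1n^3)$ for a large enough integer $C_1$.
2. (Actions) For each $x\in S_n$, compute $\mathcal A(x)$ with $\tau'=\tau+\eta_n$. Give each entry a rational mean $\tilde m\in[1/M,\bar m]$ within $C\gamma$ of its true mean, and a rational cost in $[g,g+C\gamma]$.
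3. (Small MDP) Solve the finite MDP with these actions, these costs and the transition laws $P_n(\cdot\mid\tilde m)$. Let $\mu$ be an optimal policy, with average cost $\lambda$ and differential cost $h$.
4. (Output) Return the priority rounding of $\mu$ with priorities $h$ and radius $r_n$.

*Proof of Theorem 2.* The probability $P_n(j/n\mid\tilde m)$ is proportional to $(n\tilde m)^j/j!$ for $0\le j\le nL$. These probabilities are positive rationals of polynomial length. Step 3 therefore amounts to a linear program and a linear system of polynomial size (Puterman, 1994, Section 8.8). This proves the bound on the running time.

To bound $\lambda$, take a stationary policy that is optimal within $1/n$ for the truncated problem with population $n$ and tolls in $U_{\tau+\eta_n}$. Replace each of its actions by the list entry given by Lemma 6. Each cost rises by at most $C\gamma$, and each transition probability changes by a factor within $e^{\pm Cn\gamma}$.

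The stationary probability of a state is proportional to a sum, over spanning trees directed to that state, of products of $|S_n|-1$ transition probabilities (Freidlin and Wentzell, 2012, Chapter 6, Lemma 3.1). So each stationary probability changes by a factor within $e^{\pm Cn^2\gamma}$. For large $C_1$, the average cost rises by at most $1/n$. By Lemma 1 and Theorem 1(b),
$$\lambda\le\lambda_n^*(\tau+\eta_n)+3/n\le\lambda_N^*(\tau)+2\eta_n\qquad(N\ge n).$$
The policy $\mu$ has tolls in $U_{\tau+2\eta_n}$ and satisfies (10). By Proposition 1, $\mu^+$ has tolls in $U_{\tau+3\eta_n}$ and costs at most $\lambda_N^*(\tau)+3\eta_n$. ∎

## 4 Analytical examples

We use the following observation. Suppose that, whatever the history, the state leaves a set $A$ in one day with probability at most $p_{\rm out}$, and visits $A$ within $j$ days with probability at least $p_{\rm in}$. Then an excursion from $A$ has mean length at most $j/p_{\rm in}$. The long-run fraction of days outside $A$ is therefore at most
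$$j\,p_{\rm out}/p_{\rm in}.\tag{11}$$

### 4.1 The normal approximation

The aggregation method of Gehlot et al. first replaces the Poisson law by the normal law with the same mean and variance, restricted to a bounded interval. In our scaling, the next state is normal with mean $m$ and variance $m/N$, conditioned on $K$. Let $\lambda_N^{\rm nor}$ be the optimal average cost of this model.

**Proposition 2.** *For every $R>0$, there is a single link with a convex, increasing, piecewise linear travel time, positive tolls, mean demand $1/TSTT$ and cost $TSTT$, such that $\lambda_N^{\rm nor}\ge R\lambda_N^*$ for all large $N$.*

On one link, the costs $TSTT(x_k,u_k)$ and $TSTT(x_{k+1},u_k)$ have the same long-run average. So the proposition applies to the objective of Gehlot et al.

*Proof.* Fix a small $\zeta>0$. Let
$$c(x)=\zeta^{-6}x+\zeta^{-15}(x-1)^+,$$
and allow any nonempty set of tolls in $[1-2\zeta,1-\zeta]$. Take $\bar m=2$, so $K=[0,6]$. By the proof of Lemma 1, we may truncate the Poisson model to $K$. The estimates below hold under every policy, for large $N$.

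*Poisson demand.* Let $A=[\zeta^6/2,1]$. From $A$, the next mean lies in $[0.99\zeta^6,0.7]$. Chernoff's bound gives $p_{\rm out}\le4e^{-N\zeta^6/7}$. The other states behave as follows.

- If $4\zeta^7\le x<\zeta^6/2$, the mean lies in $[2/3,1/(1+2\zeta)]$. The next state is in $A$ with probability tending to one.
- If $x>1$, the mean lies in $[\zeta^{16},\zeta^6]$. The next state is in $[4\zeta^7,1]$ with probability at least $\exp(-N[I(5\zeta^7\mid\zeta^{16})+o(1)])$.
- If $x<4\zeta^7$, the mean is at least $2/3$. The next state is in $A$ or above $1$ with probability tending to one.

So we may take $j=3$ and $p_{\rm in}=\exp(-60N\zeta^7\log(1/\zeta))$. For small $\zeta$, the bound (11) tends to zero. Hence $\limsup_N\lambda_N^*\le\zeta^{-6}+1$.

*Normal demand.* The exponent $I(y\mid m)$ is now replaced by $(y-m)^2/(2m)$. Let $A=[0,\zeta^7/2]\cup[1+\zeta/4,6]$. From the lower interval, the mean lies in $[1+\zeta/2,2]$. From the upper interval, it is at most $4\zeta^{14}$. In both cases the next state lies in the other interval, except with probability $4e^{-N\zeta^2/64}$.

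If the mean is at most $2\zeta^3$, the next state is in the lower interval with probability at least $e^{-N(\zeta^3+o(1))}$. Otherwise the next state exceeds $\zeta^3$ with probability tending to one, and the following mean is at most $\zeta^3$. So we may take $j=2$ and $p_{\rm in}=e^{-2N\zeta^3}$.

For small $\zeta$, the bound (11) again tends to zero. Asymptotically half of the days lie in the upper interval, where $TSTT\ge\zeta^{-14}/4$. Hence $\liminf_N\lambda_N^{\rm nor}\ge\zeta^{-14}/8$. Taking $\zeta$ small enough proves the claim. ∎

### 4.2 The toll margin

**Proposition 3.** *There is an instance satisfying Assumption 1 such that, for every $n$, some $\tau\in(0,1)$ has $|\lambda_n^*(\tau)-\lambda_N^*(\tau)|>200$ for all large $N$. Thus Theorem 1(b) fails if the same toll set is used on both sides.*

*Proof.* Take one link with $c(x)=x$, cost $g=x^2$ and $U_\tau=[2-\tau,2+\tau]$. Let $D(\ell)$ equal $30$ for $\ell<5$, equal $4$ for $5\le\ell\le12$, and equal $1$ for $\ell>12$.

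Put $b=3-\tau$. The mean $4$ is available exactly on $A=[b,10+\tau]$. Below $A$ the mean must be $30$, and above $A$ it must be $1$.

Under the mean $4$, the state falls outside $A$ with probability $e^{-N(I(b\mid4)+o(1))}$. Under the other two means, it does so with probability tending to one. From outside $A$, it enters $A$ within two days with probability $e^{-N(I(b\mid1)+o(1))}$. The exponents at the upper endpoint of $A$ are larger and play no role. Now
$$I(b\mid4)-I(b\mid1)=3-b\log4,$$
which changes sign at $\tau_c=3-3/\log4\approx0.836$.

For $\tau>\tau_c$, choose the mean $4$ whenever possible. By (11), $\limsup_N\lambda_N^*(\tau)\le16$. For $\tau<\tau_c$, apply (11) to the complement of $A$. Under every policy, the means alternate between $1$ and $30$ on all but a vanishing fraction of days. So $\lambda_N^*(\tau)\to450.5$.

The means available at $x$ depend only on its position relative to $3\pm\tau$ and $10\pm\tau$. Since $\tau_c$ is irrational, $\lambda_n^*$ is constant near $\tau_c$. This constant is either more than $200$ above $16$ or more than $200$ below $450.5$. ∎

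### 4.3 The rate

**Proposition 4.** *There is an instance satisfying Assumption 1 such that, for every $\tau\in(0,1)$, we have $\lambda_N^*(\tau)\to3-\tau$ and*
$$\lambda_N^*(\tau)\ge3-\tau+\sqrt{\log N/N}\qquad\text{for all large }N.$$
*Thus the order of $\eta_n$ in Theorem 1(b) and in the first claim of Corollary 1 cannot be improved.*

*Proof.* Take two links in series with $c_e(v)=v$. Pair 1 uses both links, and pair 2 uses only link 2. Let $g=x_1+x_2$ and $U_\tau=[1-\tau,80+\tau]\times[1-\tau,1+\tau]$. Let $D_1$ be $80-\ell_1-\ell_2$ clipped to $[1,3]$. Let $D_2=1$ if $\ell_2\ge4$, and $D_2=6$ otherwise.

Put $b=3-\tau$, and let $\sigma$ be the next mean of $x_1+x_2$. Always $\sigma\in[2,4]\cup[7,9]$. If $x_1+x_2<b$, then $\sigma\ge7$. If $x\in K$ and $x_1+x_2\ge b$, every $\sigma\in[2,4]$ is available. Choosing a fixed $\sigma$ slightly above $b$ shows that $\limsup_N\lambda_N^*(\tau)\le b$.

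For the lower bound, let $f(\sigma)$ be the probability that a Poisson variable with mean $N\sigma$ is below $Nb$. Under any policy, $\mathbb P(\sigma_{k+1}\ge7)\ge\mathbb Ef(\sigma_k)$. The average cost is the average of $\mathbb E\sigma_k$. It is therefore at least the infimum of
$$\psi(\sigma)=\sigma-3\cdot\mathbf 1\{\sigma\ge7\}+3f(\sigma)$$
over $[2,4]\cup[7,9]$. Put $\epsilon=\sqrt{\log N/N}$ and let $N$ be large.

- If $\sigma\le b$, then $\psi(\sigma)\ge2+3f(b)\ge3.4$, because $f(b)\to1/2$.
- If $b\le\sigma\le b+\epsilon$, Stirling's formula gives $f(\sigma)\ge f(b+\epsilon)=N^{-1/(2b)+o(1)}\ge\epsilon$.
- If $\sigma\ge b+\epsilon$, then $\psi(\sigma)\ge\min\{\sigma,4\}$.

In every case $\psi(\sigma)\ge b+\epsilon$. ∎

## 5 Conclusions and future directions

We have shown that the day-to-day pricing MDP with interval tolls needs to be solved only for one small population. Under Assumption 1, priority rounding of that solution is near-optimal for all larger populations, with a small margin on the toll bounds. This remains true when the traffic has several long-lived regimes, where the normal approximation can fail. Under Assumption 2, the table can also be computed in polynomial time.

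Several questions remain. The table grows exponentially with the number of OD pairs, and we have no polynomial algorithm for general networks. Lemma 2 needs an adjustable toll on every link, so coarse toll menus and partly tolled networks are not covered. Our bounds concern the long-run average, and transients may be exponentially long. It would also be useful to extend Lemma 5 to random capacities and to demand parameters that change over time.

## Appendix A Truncation

*Proof of Lemma 1.* Every transition law gives the state $0$ probability at least $\rho=e^{-Nd\bar m}$. Subtract $\rho h(0)$ from the right side of (2). The resulting operator is a contraction of modulus $1-\rho$ in the sup norm. Its fixed point $h$ satisfies $|h|\le M/\rho$ and solves (2) with $\lambda=\rho h(0)$. Summing (2) along trajectories shows that $\lambda$ is the truncated optimal cost.

In the untruncated problem, Markov's inequality applied to $e^{Nx_i}$ bounds the conditional probability that the next state is outside $K$ by
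$$d\,e^{-NL+N\bar m(e-1)}\le p:=d\rho e^{-N/4}.$$
Extend $h$ by zero outside $K$. At a state in $K$, replacing the conditioned law by the true law changes the bracket in (2) by at most $Mp/\rho$, for every toll. At a state outside $K$, the bracket with the true law differs from $\lambda+h(x)$ by at most $|g(x,u)|+M/\rho+M$.

On every day after the first, $\mathbb Eg^2\le C$, by polynomial growth. By the Cauchy–Schwarz inequality, the expected absolute error per day is at most
$$C(p/\rho+\sqrt p)\le Ce^{-N/4}.$$
Summing over the days gives the lower bound for every policy. It gives the upper bound for policies that come arbitrarily close to the infima in (2). ∎

## Appendix B Series-parallel networks

The first part of the next proof uses a standard property of series-parallel flows (Milchtaich, 2006).

**Lemma 7.** *On a series-parallel network with one OD pair and all paths as routes,*
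$$|w(x,u)-w(x',u')|\le\sum_e|u_e-u_e'|+C|x-x'|$$
*for all $x,x'\in K$ and all toll vectors $u,u'$.*

*Proof.* Suppose that a flow $v$ has positive value, at least as large as that of a flow $v'$. Then some route has $v_e>0$ and $v_e\ge v'_e$ on all its links. This follows by induction. In a series composition, join the two routes. In a parallel composition, choose a component in which the value of $v$ is positive and at least that of $v'$.

For $x=x'>0$, apply this to $v(x,u)$ and $v(x,u')$. The route found is a cheapest route under $u$, so $w(x,u)\ge w(x,u')-\sum_e|u_e-u'_e|$. Exchanging $u$ and $u'$ gives the other direction. The case $x=x'=0$ is immediate, and Lemma 2 reduces the general case to $x=x'$. ∎

*Proof of Lemma 6.* Write $T=\sum_eT_e(w,u_e)$, with $T_e=w/|E|$ or $T_e=\max\{w,c_e(0)+u_e\}$. By Lemma 7, $T$ is $C$-Lipschitz in $(x,u)$. Evaluation errors of size $\gamma$ only change the constants, so we ignore them.

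A *grid equilibrium* for tolls $\tilde u$ consists of a flow $v$ of positive value and node potentials $\phi$. All entries lie in $\gamma\mathbb Z\cap[-C,C]$, and $\phi=0$ at the origin. For each link $e$ from node $i$ to node $j$, we require
$$c_e(v_e)+\tilde u_e-(\phi_j-\phi_i)\ge-C_2\gamma,$$
and we require the left side to be at most $C_2\gamma$ if $v_e>0$. Its *price* is the potential of the destination. We use two facts.

*Fact 1.* Let $y\in K$ and $u\in U_1$. Let $\tilde u$ be $u$ rounded to $\gamma\mathbb Z$, and put $y^+=\max\{\gamma,\gamma\lfloor y/\gamma\rfloor\}$. Then $\tilde u$ has a grid equilibrium of value $y^+$. Its link flows are within $2\gamma$ of $v(y,u)$, and its price is within $\gamma$ of $w(y,u)$.

To see this, move the equilibrium flow to value $y^+$ as in Lemma 2. By the integrality theorem for flows, it can be rounded to a flow of the same value in which each entry is an adjacent multiple of $\gamma$, with zeros preserved. For potentials, round the shortest distances under $\ell(y,u)$.

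*Fact 2.* A grid equilibrium for $\tilde u$ is an exact equilibrium, with the same price, for some tolls within $C\gamma$ of $\tilde u$.

To see this, give link $e$ the price $\phi_j-\phi_i$ if $v_e>0$, and the price $\max\{\phi_j-\phi_i,\,c_e(0)+\tilde u_e\}$ otherwise. Every route then costs at least the potential of the destination, with equality on used routes.

Now define a *certificate*. It consists of grid tolls $\tilde u\in U_{\tau'+\gamma}$ and two grid equilibria for them. The first has flow $v$, value $x^+$ and price $\hat w$. The second has value $\hat m\le\bar m$ and price $\hat w'$. Let $\hat T$ and $\hat T'$ be the sums of $T_e(\hat w,\tilde u_e)$ and of $T_e(\hat w',\tilde u_e)$, with each term rounded to the grid. We require $|\hat m-D_0(\hat T)|\le C\gamma$. The *label* of the certificate is $(\hat m,\hat w,\hat w',\hat T,\hat T')$, and its *weight* is $\sum_eG_e(v_e,\tilde u_e)$.

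For each label, dynamic programming along the series-parallel decomposition finds a certificate of least weight, if one exists. With $\hat w$ and $\hat w'$ fixed, the table of a subnetwork has eight grid indices: the two flow values, the four potentials at its terminals, and the two partial sums of $\hat T$ and $\hat T'$. For a single link, we try every grid toll. For a composition, we minimize over compatible pairs of entries. Each table has at most $(C/\gamma)^8$ entries, so the total time is polynomial.

For each certificate found, apply Fact 2 to its first equilibrium, and use Lemma 2 to return from $x^+$ to $x$. Put the resulting toll vector $u'$ in $\mathcal A(x)$. It is within $C\gamma$ of $\tilde u$. By Fact 2 and Lemma 7,
$$|T(x,u')-\hat T|+|\Lambda(x,u')-\hat m|+|T(\Lambda(x,u'),u')-\hat T'|\le C\gamma .\tag{12}$$
Hence $g(x,u')$ is within $C\gamma$ of the weight plus $G_0(\hat T,\hat T')$.

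Finally, take any $u\in U_{\tau'}$. Fact 1, applied with $y=x$ and with $y=\Lambda(x,u)$, gives a certificate. Its label satisfies (12) with $u$ in place of $u'$, and its weight is within $C\gamma$ of $\sum_eG_e(v_e(x,u),u_e)$. The list entry with the same label has no larger weight, and so it has the required properties. ∎

## References

Ahlswede, R., Gács, P., and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 34.

Arapostathis, A., Biswas, A., and Borkar, V. S. (2018). Controlled equilibrium selection in stochastically perturbed dynamics. *Annals of Probability*, 46.

Basu, S., Lianeas, T., and Nikolova, E. (2015). New complexity results and algorithms for the minimum tollbooth problem. *Proceedings of WINE*.

Bäuerle, N. (2023). Mean field Markov decision processes. *Applied Mathematics and Optimization*, 88.

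Bayraktar, E., and Kara, A. D. (2024). Infinite horizon average cost optimality criteria for mean-field control. arXiv:2309.11744.

Ben-Dor, G., Ben-Elia, E., and Benenson, I. (2021). Population downscaling in multi-agent transportation simulations: a review and case study. *Simulation Modelling Practice and Theory*, 108.

Bonifaci, V., Salek, M., and Schäfer, G. (2011). Efficiency of restricted tolls in non-atomic network routing games. *Proceedings of SAGT*.

Davis, G. A., and Nihan, N. L. (1993). Large population approximations of a general stochastic traffic assignment model. *Operations Research*, 41.

Freidlin, M. I., and Wentzell, A. D. (2012). *Random Perturbations of Dynamical Systems*, 3rd edition. Springer.

Gast, N., Gaujal, B., and Le Boudec, J.-Y. (2012). Mean field for Markov decision processes: from discrete to continuous optimization. *IEEE Transactions on Automatic Control*, 57.

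Gehlot, H., Honnappa, H., and Ukkusuri, S. V. (2018). An optimal control approach of day-to-day congestion pricing for stochastic transportation networks. arXiv:1810.12182.

Kalyanasundaram, B., and Pruhs, K. (2000). Speed is as powerful as clairvoyance. *Journal of the ACM*, 47.

Khudiakova, K. A., Maas, J., and Pedrotti, F. (2024). $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. arXiv:2402.04151.

Krasovskii, N. N., and Subbotin, A. I. (1988). *Game-Theoretical Control Problems*. Springer.

Milchtaich, I. (2006). Network topology and the efficiency of equilibrium. *Games and Economic Behavior*, 57.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Rambha, T., and Boyles, S. D. (2016). Dynamic pricing in discrete time stochastic day-to-day route choice models. *Transportation Research Part B*, 92.

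Saldi, N., Yüksel, S., and Linder, T. (2017). On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. *Mathematics of Operations Research*, 42.

Sandholm, W. H. (2002). Evolutionary implementation and congestion pricing. *Review of Economic Studies*, 69.

Sheffi, Y. (1985). *Urban Transportation Networks*. Prentice-Hall.
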